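# Short Proofs of Existence and Semicontinuity for Parametric Set-Valued Vector Quasi-Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theorems of Fan and Li on two parametric set-valued vector quasi-equilibrium problems are revisited. Their existence theorems are false as stated. Corrected versions are proved directly from Sperner's lemma, for a constraint mapping that takes values in the underlying compact convex set and has a closed fixed point set, with the closedness hypothesis placed on the unknown. Three of their four semicontinuity theorems are derived at full strength from one elementary lemma. The fourth is false as stated, and it is proved when the objective mapping has compact values or the cone is constant.

## 1. Introduction and Preliminaries

In a quasi-equilibrium problem the feasible set depends on the unknown. Existence of solutions is usually obtained from the Fan-KKM theorem, see [1–3], or from a selection theorem followed by a fixed point theorem, see [4–6]. For the dependence of solutions on parameters, see [1, 7].

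In this paper we give short proofs for the six theorems of Fan and Li [1], keeping their numbering. We regard the existence theorem, Theorem 2.1, as the main one. It cannot be proved as stated: three corrections are needed, and Example 2.3 shows that none of them can be omitted. The same applies to Theorem 2.2. Theorem 3.2 needs one additional hypothesis, see Example 3.3. Theorems 3.1, 4.1, and 4.2 are proved at full strength.

The existence proof consists of one open cover and one labelling of a simplex. It uses no KKM, selection, or fixed point theorem. The semicontinuity proofs only read off the quantifiers in the definition of a solution. Both tools are classical and are proved below, so the contribution lies in the shorter route and in the corrections. The labelling idea is that of Knaster, Kuratowski, and Mazurkiewicz [8], and our covering sets are essentially the complements of the sets $Q(y)$ in [1]. Treating the equilibrium condition as an abstract relation follows [3, 7]. Lemma 1.2 is the principle behind Berge's maximum theorem [9].

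Our setting is that of [1]. The spaces $X,Y,\Lambda,M$ are real topological vector spaces, $X$ and $Y$ are Hausdorff, and $A\subseteq X$ is nonempty, compact, and convex. Subsets of $A$ carry the relative topology. The data are set-valued mappings
$$K:A\times M\to2^X,\quad T:A\times\Lambda\to2^Y,\quad F:A\times X\times Y\to2^Y,\quad C:A\to2^Y.$$
Each $K(x,\mu)$ meets $A$, and each $C(x)$ is a closed convex pointed cone with nonempty interior. Put
$$W(x)=Y\setminus(-\operatorname{int}C(x)),\qquad E(\mu)=\{x\in A:x\in\operatorname{cl}K(x,\mu)\}.$$
Replacing $C$ by $-C$ gives the opposite sign convention.

Let $G:U\to2^V$ be a mapping between topological spaces, and let $u_0\in U$. We call $G$

- *u.s.c. at $u_0$* if every open set containing $G(u_0)$ contains $G(u)$ for all $u$ near $u_0$;
- *l.s.c. at $u_0$* if every open set meeting $G(u_0)$ meets $G(u)$ for all $u$ near $u_0$;
- *closed at $u_0$* if $v_0\in G(u_0)$ whenever $(u_0,v_0)$ is a limit of a net in the graph of $G$;
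- *compact at $u_0$* if, for every net $(u_\alpha,v_\alpha)$ in the graph with $u_\alpha\to u_0$, some subnet of $(v_\alpha)$ converges to a point of $G(u_0)$.

A statement is *stable at* a point if it is true throughout some neighborhood of that point.

**Lemma 1.1** (Sperner [10]). *Let $\Delta=\{t\in\mathbb R^n:t_i\ge0,\ \sum t_i=1\}$ be triangulated into $(n-1)$-dimensional cells. Give each vertex $t$ of the triangulation a label $i$ with $t_i>0$. Then the number of cells carrying all $n$ labels is odd.*

*Proof.* We recall the usual induction, the case $n=1$ being trivial. Call a facet of a cell a door if its labels are $1,\dots,n-1$. A cell with all labels has one door, and any other cell has zero or two. A door belongs to one cell if it lies in the boundary of $\Delta$, and to two otherwise. So the number in question has the parity of the number of boundary doors. Since the label $i$ is absent from the face $t_i=0$, these doors lie in the face $t_n=0$. Their number is odd by induction. $\square$

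**Lemma 1.2.** *Let $G:U\to2^V$, $u_0\in U$, and let $P(u,v)$ be a statement.*

*(a) Suppose that $P$ is stable at $(u_0,v)$ for some $v\in G(u_0)$, and that $G$ is l.s.c. at $u_0$. Then "$\exists v\in G(u):P(u,v)$" is stable at $u_0$.*

*(b) Suppose that $P$ is stable at $(u_0,v)$ for all $v\in G(u_0)$, and that $G$ is either compact at $u_0$, or u.s.c. at $u_0$ with $G(u_0)$ compact. Then "$\forall v\in G(u):P(u,v)$" is stable at $u_0$.*

*Proof.* (a) The statement $P$ holds on an open box $U_0\times V_0$ containing $(u_0,v)$. For $u$ near $u_0$, we have $u\in U_0$ and $G(u)\cap V_0\ne\emptyset$.

(b) Let $G$ be compact at $u_0$. If the conclusion fails, then $P$ fails along a net $(u_\alpha,v_\alpha)$ in the graph with $u_\alpha\to u_0$. A subnet converges to a point at which $P$ is stable, which is absurd. In the other case, cover $\{u_0\}\times G(u_0)$ by finitely many open boxes $U_j\times V_j$ on which $P$ holds, with $u_0\in U_j$. For $u$ near $u_0$, we have $u\in\bigcap U_j$ and $G(u)\subseteq\bigcup V_j$. $\square$

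In applying this lemma, we may regard a mapping as a function of extra variables on which it does not depend. This preserves the hypotheses on $G$.

For $p=(\lambda,\mu)\in\Lambda\times M$, the problems of [1] are as follows.

**PSVQEP 1.** Find $x\in E(\mu)$ such that
$$\forall y\in K(x,\mu)\ \ \exists z\in T(x,\lambda):\quad F(x,y,z)\subseteq W(x).$$

**PSVQEP 2.** Find $x\in E(\mu)$ such that
$$\forall y\in K(x,\mu)\ \ \exists z\in T(x,\lambda):\quad F(x,y,z)\cap W(x)\ne\emptyset.$$

Their solution sets are written $S_1(p)$ and $S_2(p)$.

## 2. Solution Existence

In this section the parameters are fixed and dropped from the notation. For $y\in A$, put
$$R(y)=\{x\in A:F(x,y,z)\subseteq W(x)\text{ for some }z\in T(x)\}.$$
Hypothesis (iii) below is the quasiconvexity of type 2 assumed in [1].

**Theorem 2.1.** *Assume that*

*(i) $\operatorname{co}K(x)\subseteq\operatorname{cl}K(x)$ for each $x\in A$;*

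*(ii) $\{x\in A:y\in K(x)\}$ is open for each $y\in A$;*

*(iii) $\operatorname{co}D\subseteq\bigcup_{y\in D}R(y)$ for each nonempty finite $D\subseteq A$;*

*(iv) $R(y)$ is closed for each $y\in A$.*

*Then some $\bar x\in\operatorname{cl}E$ belongs to $R(y)$ for all $y\in A\cap K(\bar x)$. In particular, if $E$ is closed and $K(x)\subseteq A$ for all $x\in A$, then $S_1\ne\emptyset$.*

*Proof.* For $y\in A$, the set
$$U(y)=\{x\in A:y\in K(x)\}\setminus\big(R(y)\cap\operatorname{cl}E\big)$$
is open by (ii) and (iv). Any $\bar x\in A$ lying in no $U(y)$ is as required, because $A\cap K(\bar x)\neq\emptyset$. Suppose there is no such point. By compactness, finitely many sets $U(y_1),\dots,U(y_n)$ cover $A$. For $t\in\Delta$, write $x(t)=\sum t_iy_i$.

Label each $t\in\Delta$ by an index $i$ such that
$$t_i>0\quad\text{and}\quad x(t)\notin U(y_i).\tag{2.1}$$
This is possible. If some $y_i$ with $t_i>0$ lies outside $K(x(t))$, take that index. Otherwise $x(t)\in\operatorname{co}K(x(t))$, so $x(t)\in E$ by (i), and (iii) supplies an index with $t_i>0$ and $x(t)\in R(y_i)$.

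The sets $\{t:x(t)\in U(y_i)\}$ form an open cover of $\Delta$. Triangulate $\Delta$ into cells of diameter less than a Lebesgue number of this cover. By Lemma 1.1, some cell carries all labels. This cell is mapped into a single $U(y_i)$, yet by (2.1) its vertex labelled $i$ is not. This is a contradiction. $\square$

The proof uses nothing about $R$ beyond (iii) and (iv), so it also gives the next result.

**Theorem 2.2.** *Assume (i)–(iv) of Theorem 2.1 with $R(y)$ replaced by*
$$\{x\in A:F(x,y,z)\cap W(x)\ne\emptyset\text{ for some }z\in T(x)\}.$$
*If $E$ is closed and $K(x)\subseteq A$ for all $x\in A$, then $S_2\ne\emptyset$.*

The statements in [1] differ from ours in three ways. They do not assume that $E$ is closed, they do not assume $K(x)\subseteq A$, and in place of (iv) they assume

(iv′) $\{y\in A:x\in R(y)\}$ is closed for each $x\in A$.

The proof in [1] tacitly uses all three corrections, and each is necessary even when the other two are made.

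**Example 2.3.** Let $X=Y=\mathbb R$, $A=[0,1]$, $C(x)=[0,\infty)$, $T(x)=\{0\}$, and $F(x,y,z)=\{g(x)-g(y)\}$. Both problems ask for a point $x\in E$ with $g(x)\ge g(y)$ for all $y\in K(x)$. In each case below, (i) and (ii) hold, and (iii) holds because $g$ is quasiconcave on $A$.

(a) Let $g(x)=x$, $K(x)=A$ for $x<1$, and $K(1)=\{0\}$. Both (iv) and (iv′) hold, and $K(x)\subseteq A$. But $E=[0,1)$, and $y=1$ rules out every point of $E$.

(b) Let $g(x)=x$ and $K(x)=[0,2]$. Both (iv) and (iv′) hold, and $E=A$. But $y=2$ rules out every point.

(c) Let $K(x)=A$, $g(1)=0$, and $g(x)=x$ for $x\ne1$. Then $E=A$, and (iv′) holds because $g$ is lower semicontinuous on $A$. But $g$ has no maximum on $A$.

Thus $S_1=S_2=\emptyset$ in all three cases, although the hypotheses of [1, Theorems 2.1 and 2.2] are satisfied.

Closedness of the fixed point set is a known hypothesis, see Cubiotti [11]. Case (a) is a variant of an example of Castellani and Giuli [5, Example 2.1]. They also obtain approximate solutions in the closure of a fixed point set [5, Theorem 2.4].

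**Remark 2.4.** An ingredient of the strength of Lemma 1.1 cannot be avoided, since Theorem 2.1 contains Brouwer's theorem. Given $A\subseteq\mathbb R^m$ and a continuous $h:A\to A$, take $K(x)=A$, $F(x,y,z)=\{\langle x-h(x),y-x\rangle\}$, and $C,T$ as in Example 2.3. The hypotheses hold, and testing a solution $x$ with $y=h(x)$ gives $h(x)=x$.

## 3. Upper Semicontinuity of Solution Sets

From now on, $p_0=(\lambda_0,\mu_0)$ is fixed. The hypotheses of [1] that involve a point $x_0$ are read, as the proofs there require, for every $x_0\in A$.

**Theorem 3.1.** *Assume that*

*(i) $E$ and $W$ have closed graphs;*

*(ii) for each $x_0\in A$, $K$ is l.s.c. at $(x_0,\mu_0)$ and $T$ is compact at $(x_0,\lambda_0)$;*

*(iii) $F$ is l.s.c. on $A\times X\times Y$.*

*Then $S_1$ is closed and u.s.c. at $p_0$.*

In [1], hypothesis (ii) is written as a single condition on nets. If $T$ has empty values, that condition controls $K$ only along triples $(x,\lambda,\mu)$ with $T(x,\lambda)\neq\emptyset$. The other triples never give solutions, so they can be ignored in the proof.

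*Proof.* Let $x_0\in A\setminus S_1(p_0)$. We claim that "$x\notin S_1(p)$" is stable at $(x_0,p_0)$. If $x_0\notin E(\mu_0)$, this follows from (i). Otherwise the statement
$$\exists y\in K(x,\mu)\ \ \forall z\in T(x,\lambda)\ \ \exists f\in F(x,y,z):\quad f\notin W(x)\tag{3.1}$$
is true at $(x_0,p_0)$. By (i), the condition $f\notin W(x)$ is stable wherever it is true. Working outward, apply Lemma 1.2(a) to $F$, then (b) to $T$, then (a) to $K$. Hence (3.1) is stable at $(x_0,p_0)$. Since (3.1) implies $x\notin S_1(p)$, the claim follows, and so $S_1$ is closed at $p_0$.

Now let $V\supseteq S_1(p_0)$ be open. By the claim, "$x\in V$ or $x\notin S_1(p)$" is stable at $(x_0,p_0)$ for every $x_0\in A$. Lemma 1.2(b), applied to the constant mapping $p\mapsto A$, gives $S_1(p)\subseteq V$ for all $p$ near $p_0$. $\square$

**Theorem 3.2.** *Assume (i) and (ii) of Theorem 3.1, and that*

*(iii) $F$ is u.s.c. on $A\times X\times Y$, and either $F$ has compact values or $C$ is constant.*

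*Then $S_2$ is closed and u.s.c. at $p_0$.*

*Proof.* Repeat the preceding proof with $\forall f$ in place of $\exists f$ in (3.1). We only need the condition $F(x,y,z)\subseteq-\operatorname{int}C(x)$ to be stable wherever it is true. For compact values this is Lemma 1.2(b), and for constant $C$ it is the definition of upper semicontinuity. $\square$

In [1, Theorem 3.2], hypothesis (iii) asks only that $F$ be u.s.c. This is not enough.

**Example 3.3.** Let $X=\mathbb R$, $Y=\mathbb R^2$, $A=[0,1]$, $K\equiv A$, $T\equiv\{0\}$, and
$$C(x)=\{(u,v):u\ge0,\ v\ge xu\},\qquad F\equiv\{(-s,-1):s\ge1\}.$$
Then $-\operatorname{int}C(x)=\{(u,v):u<0,\ v<xu\}$, so $W$ has a closed graph. The mappings $E,K,T,F$ are constant. Thus (i) and (ii) hold, and $F$ is u.s.c. Since $(-s,-1)\in W(x)$ exactly when $xs\ge1$, we have $S_1(p)=\{1\}$ and $S_2(p)=(0,1]$ for all $p$. Both sets are nonempty, but $S_2$ is not closed at any $p_0$.

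## 4. Lower Semicontinuity of Solution Sets

Here Lemma 1.2 is applied to the condition for being a solution, instead of to its negation. As before, hypothesis (ii) separates the single net condition of [1] into its two parts.

**Theorem 4.1.** *Assume that, for each $x_0\in S_1(p_0)$,*

*(i) $E$ is l.s.c. at $\mu_0$ and $C$ is u.s.c. at $x_0$;*

*(ii) $K$ is compact at $(x_0,\mu_0)$ and $T$ is l.s.c. at $(x_0,\lambda_0)$;*

*(iii) $F$ is u.s.c. with compact values on $A\times X\times Y$;*

*(iv) $F(x_0,y,z)\cap(-\partial C(x_0))=\emptyset$ for all $y\in K(x_0,\mu_0)$ and $z\in T(x_0,\lambda_0)$.*

*Then $S_1$ is l.s.c. at $p_0$.*

*Proof.* Let $x_0\in S_1(p_0)$, and let $V$ be an open neighborhood of $x_0$. By (iv), the statement
$$\forall y\in K(x,\mu)\ \ \exists z\in T(x,\lambda)\ \ \forall f\in F(x,y,z):\quad f\notin-C(x)\tag{4.1}$$
is true at $(x_0,p_0)$.

If $f_0\notin-C(x_0)$, then $-f_0$ and the closed set $C(x_0)$ have disjoint open neighborhoods, because a topological vector space is regular. Since $C$ is u.s.c. at $x_0$, the condition $f\notin-C(x)$ is therefore stable at $(x_0,f_0)$. Apply Lemma 1.2(b) to $F$, then (a) to $T$, then (b) to $K$. Hence (4.1), together with the condition $x\in V$, is stable at $(x_0,p_0)$.

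Finally, apply Lemma 1.2(a) to $E$. For every $p$ near $p_0$, it yields a point $x\in E(\mu)\cap V$ satisfying (4.1). This point belongs to $S_1(p)\cap V$. $\square$

**Theorem 4.2.** *Assume (i), (ii), and (iv) of Theorem 4.1 for each $x_0\in S_2(p_0)$, and that*

*(iii) $F$ is l.s.c. on $A\times X\times Y$.*

*Then $S_2$ is l.s.c. at $p_0$.*

*Proof.* Repeat the preceding proof with $S_2$ in place of $S_1$ and $\exists f$ in place of $\forall f$ in (4.1), applying Lemma 1.2(a) to $F$. $\square$
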